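# CaSk-Bets: Capped Skew-Corrected Bets and the Exact Price of Betting Sequentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Several finite-sample confidence intervals for a bounded mean are now known to match the width of the Gaussian interval up to a factor $1+o(1)$. Such a guarantee says that $o(n)$ of the $n$ observations are wasted. We determine how many have to be. We give a betting algorithm, valid under martingale dependence, whose expected width on i.i.d. data equals that of the known-variance Gaussian interval built from $n-\frac\rho2\log n+O(\log\log n)$ observations. Here $\rho$ is the kurtosis minus the squared skewness minus one. For the power of the underlying one-sided tests, the constant $\rho/2$ is locally minimax among all martingale-valid procedures. A simpler variant has coverage exactly $1-\delta$ at every sample size. We also prove that Gaffke's interval wastes order $\sqrt n$ observations, while leave-one-out betting wastes $O(1)$. The logarithm is therefore the price of validity beyond independence.

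## 1 Introduction

Given $X_1,\dots,X_n\in[0,1]$ with mean $\mu$, and $\delta\in(0,1)$, we look for endpoints $l_n\le r_n$ such that

$$\mathbb P\{l_n>\mu\}\le\alpha\quad\text{and}\quad\mathbb P\{r_n<\mu\}\le\alpha,\qquad\alpha=\delta/2.\tag{1}$$

A procedure is *i.i.d.-valid* if (1) holds for all i.i.d. samples. It is *martingale-valid* if (1) holds whenever $\mathbb E[X_t\mid X_1,\dots,X_{t-1}]=\mu$ for all $t$. Sequential betting gives the second, stronger property.

Voráček and Orabona [1] proved that, on i.i.d. data with variance $\sigma^2$, their Bets algorithm rejects with high probability all candidates

$$m\le\bar X_n-\sigma\sqrt{(2+c)\log(1/\alpha)/n}$$

once $n\ge n_0=O(c^{-4})$. Later work [2, 3, 4] replaced $\sqrt{2\log(1/\alpha)}$ by the smaller normal quantile $z=\Phi^{-1}(1-\alpha)$, which is the best possible leading constant.

The leading constant therefore no longer separates the best methods. To compare them, write the expected width as $2z\sigma/\sqrt{n-d_n}$, so that $d_n$ counts the observations lost against the Gaussian interval.

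**Contributions.** We introduce CaSk-Bets and compute its $d_n$ with the exact constant (Theorem 3). We prove matching lower bounds for every martingale-valid test (Theorem 4). We then compute $d_n$ for the two leading methods that require independence (Section 6).

| Method | Validity | Earlier width guarantee | $d_n$, proved here |
|---|---|---|---|
| Bets [1] | martingale | constant $\sqrt{2\log(1/\alpha)}$ | |
| GE-betting [2] | martingale | constant $z$ | |
| Gaffke [3, 5] | independence | constant $z$ | $\sqrt n/(z\sigma)+O(1)$ |
| **CaSk-Bets** | **martingale** | | $\frac\rho2\log n+O(\log\log n)$ |
| LOOT-Bets [4] | independence | constant $z$ | $O(1)$ |

## 2 Related Work

Fixed-horizon testing by betting goes back to Cover [6], and Waudby-Smith and Ramdas [7] developed it for bounded means. STaR-Bets [1] recomputes each bet from the missing wealth and the remaining time. Control formulations appear in [8, 9].

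The closest work is GE-betting, by Martinez-Taboada and Ramdas [2]. With wealth $w$, target $1$ and $k$ rounds left, it stakes $\phi(\Phi^{-1}(w))/(\hat\sigma\sqrt k)$. They prove first-order efficiency, and that a variance estimate shared by all candidates makes the inversion an interval. Our algorithm modifies theirs. In continuous time, this stake and its value function are classical [10, 11]. Our caps are the bold play of Dubins and Savage [12], and our final randomization is that of [1, 13].

For i.i.d. data, efficient finite-sample intervals were built in [14, 15]. Ming et al. [3] proved first-order efficiency of Gaffke's interval [5], whose validity is due to Vlassis and Thomas (see [3, Theorem 2.1]). On binary data it is the Clopper–Pearson interval, whose excess length $1/n$ is known [16]. Orabona [4], building on Zhu and Duchi [17], introduced LOOT-Bets. It keeps the final wealth between zero and the target, and has exact coverage under independence. The papers [2, 3, 4] also treat vanishing $\delta$, which we do not.

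Counting lost observations is the idea of Hodges and Lehmann [18]. Lemma 12 follows the classical argument that first-order efficiency implies second-order efficiency [19]. The reduction of martingale-valid tests to bets is the superhedging theorem [20]; see also [21].

## 3 A Betting Game with a Target

This section is informal, and no proof relies on it. Let $P$ have mean $\mu$ and variance $\sigma^2>0$. Define

$$\xi=\frac{X-\mu}\sigma,\qquad\gamma=\mathbb E\xi^3,\qquad\kappa=\mathbb E\xi^4,\qquad\zeta=\xi^2-\gamma\xi-1,\qquad\rho=\mathbb E\zeta^2=\kappa-\gamma^2-1.$$

Thus $\zeta$ is the part of $\xi^2$ orthogonal to $1$ and $\xi$, and $\rho=0$ exactly for two-point laws.

We start with wealth $\alpha$, bet on $X_t-m$, and try to finish at $1$. There are three ways to waste data.

**Overshooting.** Money above the target buys nothing. We cap the stake so that no outcome passes the target.

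**Playing the last rounds.** The ideal next wealth is curved in $X_t$, but a bet is linear. A skewness correction absorbs part of the curvature, and $\zeta$ remains. With $k$ rounds left, this adds noise of variance about $\rho/(4k)$ to the standardized sum. The total is $\frac\rho4\log n$.

**Playing the first rounds.** The stake needs $1/\sigma$. After $t$ rounds, the plain estimate has relative variance $(\kappa-1)/(4t)$. Only candidates $m\approx\mu$ matter, so $\bar X_t-m$ can serve as a control variate, which lowers this to $\rho/(4t)$. The total is another $\frac\rho4\log n$.

## 4 Tests and Confidence Intervals from Capped Bets

For $g\in\mathbb R$ and $u=\Phi^{-1}(w)$, put

$$\psi_g(w)=\int_0^1\phi(u+rg)\,dr,\qquad\psi_g(0)=\psi_g(1)=0.$$

For $a>0$ and $m,x\in[0,1]$, consider the update

$$w\mapsto w+b(x-m),\qquad b=\min\Big\{a\psi_g(w),\ \frac wm,\ \frac{1-w}{1-m}\Big\}.\tag{2}$$

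A fraction with denominator zero is read as $+\infty$.

**Lemma 1.** *The update (2) maps $[0,1]$ into itself. It is continuous, nondecreasing in $w$, and nonincreasing in $m$.*

*Proof.* The caps give the first claim, and continuity is clear. Since $\psi_g''(w)=-\phi(u+g)/\phi(u)^2$, the stake is concave in $w$. It vanishes at $0$ and $1$.

If $x\ge m$, the update is concave in $w$ and maximal at $w=1$. If $x\le m$, it is convex and minimal at $w=0$. In both cases it is nondecreasing.

Each of the three entries of the minimum, multiplied by $x-m$, is nonincreasing in $m$. The gain is the minimum of these products for $m\le x$, and their maximum for $m\ge x$. ∎

Apply (2) to $X_1,\dots,X_n$, with $a$ and $g$ depending on the past observations and possibly on $m$. Let $w_n^-(m)$ and $w_n^+(m)$ be the final wealths from the starting points $\alpha$ and $1-\alpha$. Draw one independent uniform variable $U$ and set

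$$l_n=\inf\{m:w_n^-(m)<U\},\qquad r_n=\sup\{m:w_n^+(m)\ge U\},\tag{3}$$

where $m\in[0,1]$, $\inf\emptyset=1$ and $\sup\emptyset=0$.

**Proposition 2.** *We always have $l_n\le r_n$, and the interval is martingale-valid. If $a$ and $g$ do not depend on $m$, its coverage is exactly $1-\delta$ for every $n$ and every process with conditional mean $\mu\in(0,1)$.*

*Proof.* Lemma 1 gives $w_n^-\le w_n^+$, hence $l_n\le r_n$. At $m=\mu$ both wealths are martingales in $[0,1]$. So

$$\mathbb P\{l_n>\mu\}\le\mathbb P\{w_n^-(\mu)\ge U\}=\alpha,\qquad\mathbb P\{r_n<\mu\}\le\mathbb P\{w_n^+(\mu)<U\}=\alpha.$$

Under the extra assumption, both wealths are continuous and nonincreasing in $m$, so equality holds. The two error events are disjoint. ∎

A *test* of $m$ is a function $T$ of the data with values in $[0,1]$, read as a rejection probability. It is valid for a class of laws with mean $m$ if $\mathbb ET\le\alpha$ under each of them. A lower confidence bound gives the test $\mathbb P\{l_n>m\mid\text{data}\}$.

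**Definition (Deficiency).** Let $m=\mu-h\sigma/\sqrt n$ and

$$\pi_n(h)=\Phi(h-z)+\frac{\gamma h(h+z)}{6\sqrt n}\phi(h-z).$$

For $h>0$, the deficiency $d(T,P)$ is defined by

$$\mathbb E_{P^n}T=\pi_n(h)-\frac{h\phi(h-z)}{2n}\,d(T,P).$$

Theorems 4(a) and 5 show that $\pi_n$ is the best i.i.d.-valid power up to $O(1/n)$. Discarding $d$ observations turns $h$ into $h\sqrt{1-d/n}$, which explains the normalization.

## 5 The CaSk-Bets Algorithm

For $j\ge0$ let

$$\hat\sigma_j^2=\frac{\frac14+\sum_{i\le j}(X_i-\bar X_j)^2}{j+1},\qquad\hat\gamma_j=\frac{\sum_{i\le j}(X_i-\bar X_j)^3}{(j+1)\hat\sigma_j^3}.$$

Write $L=\log n$, and let $[x]_r$ be $x$ clipped to $[-r,r]$.

> **Algorithm 1: CaSk-Bets.** Input: $m$ and $w_0\in\{\alpha,1-\alpha\}$. For $t=1,\dots,n$, with $j=t-1$ and $k=n-j$:
>
> 1. Set $a_t=1/\hat\sigma_j$ and $g_t=\hat\gamma_j/(3\sqrt k)$.
> 2. *(Refined variant only.)* If $L^6\le j\le n/L^6$, multiply $a_t$ by $\exp\big(\frac{\hat\gamma_j}{2\hat\sigma_j}[\bar X_j-m]_{L^2/\sqrt j}\big)$.
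> 3. Stake $b_t=\min\{a_t\psi_{g_t}(w_{t-1})/\sqrt k,\ w_{t-1}/m,\ (1-w_{t-1})/(1-m)\}$.
> 4. Set $w_t=w_{t-1}+b_t(X_t-m)$.
>
> Report the interval (3).

Both variants are martingale-valid. The *plain* variant skips step 2. It has exact coverage, and its endpoints can be found by bisection. Step 2 is active only for extremely large $n$, and its purpose is to attain the sharp constant.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\sigma_0>0$, and let the data be i.i.d. with $\sigma\ge\sigma_0$. Put $D=\rho/2$ for the refined variant and $D=\rho/2+\gamma^2/4$ for the plain one. There are $C,c,n_0$, depending only on $\delta$ and $\sigma_0$, such that the following hold for $n\ge n_0$.*

*(a) With probability at least $1-Ce^{-c\log^2n}$, the endpoints are within $(\log n)^9/n$ of $\bar X_n\mp z\sigma/\sqrt n$.*

*(b) The expected width is*

$$\mathbb E[r_n-l_n]=\frac{2z\sigma}{\sqrt{n-d_n}},\qquad|d_n-D\log n|\le C\log\log n.$$

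*(c) Uniformly for $h$ in compact subsets of $(0,\infty)$, the test $w_n^-(m)$ has deficiency $D\log n+O(\log\log n)$.*

Appendix A contains the proof. Part (a) compares directly with the theorem of [1]: every $m\le\bar X_n-(z+c')\sigma/\sqrt n$ is rejected once $n$ is of order $c'^{-2}$, up to logarithms. Part (b) replaces the factor $1+o(1)$ of [2] by $1+(D+o(1))\frac{\log n}{2n}$.

Next we show that neither logarithm of Section 3 can be avoided. For small $|\omega|$, let $dP_\omega=(1+\omega\zeta)\,dP$. This law has mean $\mu$ and variance $\sigma_\omega^2=\sigma^2(1+\omega\rho)$.

**Theorem 4.** *Fix $\delta$, $P$ with $\sigma>0$, and $h>0$. Let $T_n$ be tests of $m_n=\mu-h\sigma/\sqrt n$, which may be designed knowing $P$.*

*(a) If they are i.i.d.-valid, then $d(T_n,P)\ge-O(1)$.*

*(b) If they are martingale-valid, then $d(T_n,P)\ge\frac\rho4\log n-O(\log^{3/5}n)$.*

*(c) Let $\rho>0$ and $\varepsilon>0$. For all small enough $\omega_0>0$, all martingale-valid tests satisfy*

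$$\liminf_{n\to\infty}\ \sup_{|\omega|\le\omega_0}\frac{d(T_n,P_\omega)}{\log n}\ge\frac\rho2-\varepsilon.$$

Appendix B contains the proof. Since Theorem 3 is uniform in the law, the refined variant attains (c). The proof of Theorem 3 also shows that the plain variant attains (b) when it is given the true $\sigma$ and $\gamma$.

## 6 Comparison with Methods for Independent Data

Let $\Pi_i(x)=\prod_{j\ne i}(1+x(X_j-m))$. The LOOT-Bets test [4] is

$$T_\alpha(m)=\alpha+\sum_{i=1}^n(X_i-m)\min\Big\{\alpha\int_0^{1/m}\Pi_i,\ (1-\alpha)\int_{-1/(1-m)}^0\Pi_i\Big\}.$$

It takes values in $[0,1]$, is nondecreasing in $\alpha$, and is nonincreasing in $m\in(0,1)$ [4, Theorem 6 and Proposition 13]. We invert it by (3), with $T_\alpha$ and $T_{1-\alpha}$ in place of $w_n^-$ and $w_n^+$.

**Theorem 5.** *For i.i.d. data with $\sigma>0$, LOOT-Bets has deficiency $O(1)$ at each $h>0$, and expected width $2z\sigma/\sqrt n+O(n^{-3/2})$.*

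Together with Theorem 4(b), this separates the two notions of validity for every law supported on more than two points.

Gaffke's endpoints are quantiles of $\sum_{i=0}^nD_iX_i$, where $(D_i)$ is uniform on the simplex. The lower one is the $\alpha$-quantile with $X_0=0$. The upper one is the $(1-\alpha)$-quantile with $X_0=1$.

**Proposition 6.** *For i.i.d. data with $\sigma>0$, Gaffke's interval has expected width $2z\sigma/\sqrt n+1/n+O(n^{-3/2})$.*

So both variants of CaSk-Bets are eventually shorter on average than Gaffke's (deterministic) interval, for every nondegenerate law. Appendix C proves both results.

**Conclusions.** Martingale validity costs $\frac\rho4\log n$ observations when the distribution is known, and twice that when its variance must be learned. These results have limits. The expansions are asymptotic at fixed $\delta$, our interval is randomized, and we report no experiments. The lower bounds concern the probability that an endpoint excludes a false mean, and we claim none for the two-sided expected width itself. The best rate without randomization remains open.

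## Appendix A: Proof of Theorem 3

We build an approximate value function for the game, and then add up the loss of each round.

**Conventions.** We let $z$ be any real number and $w_0=\alpha=\Phi(-z)$, which covers both starting points. Constants depend only on $z$ and $\sigma_0$, and $n$ is large.

Unless stated otherwise, $m=\mu-\sigma\theta$ with $\theta=h/\sqrt n$ and $|h|\le L$. Then $m$ is bounded away from $0$ and $1$. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. Multiplied by any fixed power of $n$, it is still $O(e^{-c'h^2}n^{-10})$.

Put $Y=\xi+\theta$ and $S_t=\sum_{i\le t}\xi_i$. Let $Q$ be the exponential tilt of $P$ with mean $m$, and let $\Lambda=dP^n/dQ^n$. Note that $\mathbb E_Q\Lambda^2\le e^{Ch^2}$.

For wealth $w$ with $k$ rounds left, write

$$\epsilon=k^{-1/2},\quad s=\theta\sqrt k,\quad u=\Phi^{-1}(w),\quad v=u+s,\quad y=w\wedge(1-w),\quad\Omega=1+|u|+|s|.$$

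We use $\phi(u)\asymp(1+|u|)y$ throughout. In round $t$ these symbols refer to $w_{t-1}$ and $k=n-t+1$. With a subscript, $u_t,v_t,y_t$ refer to $w_t$ and $n-t$. The normalized stake $\beta_t$ is defined by $\sigma b_t=\beta_t\epsilon\phi(u)$.

### A.1 The value function

Fix a smooth $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $c_1=(5\gamma^2-6\kappa)/72$ and

$$V_k(w)=\Phi(v)+\theta\phi(v)\,\chi\Big(\frac u{k^{1/10}}\Big)\Big[\frac\gamma6(s-u)+c_1\epsilon(u^2-1)-\frac\rho8\epsilon\log k\Big].$$

Set $V_k(0)=0$, $V_k(1)=1$ and $V_0(w)=w$. The definition gives

$$V_n(\alpha)=\pi_n(h)-\frac{h\phi(h-z)}{2n}\cdot\frac\rho4L+O(e^{-ch^2}/n),\tag{4}$$

$$|V_k(w)-w|\le C|\theta|\sqrt k\,y^{0.9}\quad\text{for bounded }s.\tag{5}$$

Call a state *central* if $k\ge k_0$ and $\Omega\le k^{1/10}$, where $k_0$ is a large constant.

**Lemma 7 (One round).** *At a central state, let $|\beta|\le k^{1/10}$ and $w'=w+\beta\epsilon\phi(u)Y$. Put $\beta^*=1-\gamma u\epsilon/6$ and $\eta=|\beta-1|+\epsilon$. Then*

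$$V_k(w)-\mathbb EV_{k-1}(w')=\theta\epsilon\phi(v)\Big[\tfrac12(\beta-\beta^*)^2+O^*\big(\sqrt\epsilon\,\eta^2+|\theta|\eta\big)\Big],$$

*where $O^*$ hides a factor $C(\Omega+|\beta|)^C$.*

*Proof.* Write $F^{(j)}=\phi(u)^j\partial_w^jF$, so that $F^{(j+1)}=\partial_uF^{(j)}+juF^{(j)}$. The $j$-th Taylor term of $\mathbb EF(w')$ is $(\beta\epsilon)^jF^{(j)}\,\mathbb EY^j/j!$. The first four moments of $Y$ are $s\epsilon$, $1+\theta^2$, $\gamma+O(\theta)$ and $\kappa+O(\theta)$.

Passing from $k$ to $k-1$ multiplies $s$ by $\sqrt{1-\epsilon^2}$ and divides $\epsilon$ by the same number. Along both moves, $u$ and $v$ change by at most $C(1+|\beta|)\epsilon\le1/\Omega$. So $\chi=1$ throughout, $\phi(u)$ and $\phi(v)$ change by bounded factors, and each Taylor remainder has the order of the first omitted term.

The recursion gives the following derivatives, each divided by $\phi(v)$.

| $F$ | $F^{(1)}$ | $F^{(2)}$ | $F^{(3)}$ |
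|---|---|---|---|
| $\Phi(v)$ | $1$ | $-s$ | $-s(u-s)$ |
| $(s-u)\phi(v)$ | $u^2-s^2-1$ | $2u-s(u^2-s^2-1)$ | $2+2u^2+O^*(s)$ |
| $(u^2-1)\phi(v)$ | $O^*(1)$ | $3-3u^2+O^*(s)$ | $O^*(1)$ |
| $\phi(v)$ | $-v$ | $sv-1$ | $O^*(1)$ |

The first row continues with $-s(1+(u-s)(2u-s))$ and $O^*(s)$. Also, $\partial_s[(s-u)\phi(v)]=(1+u^2-s^2)\phi(v)$.

Divide the expected increment of each of the four summands of $V_k$ by $\theta\epsilon\phi(v)$. Up to $O^*(\epsilon^3+\epsilon|\theta|)$, we obtain

$$\begin{aligned}
&-\tfrac12(\beta-1)^2-\tfrac{\gamma\epsilon}6\beta^3(u-s)+\epsilon^2\Big[\tfrac{\beta^2}4-\tfrac18-\tfrac{\kappa\beta^4}{24}(1+2u^2)\Big],\\
&\tfrac{\gamma\epsilon}6\Big[\beta^2u-s-\tfrac s2(\beta-1)^2(u^2-s^2-1)\Big]+\tfrac{\gamma^2\beta^3\epsilon^2}{18}(1+u^2),\\
&\tfrac12c_1\epsilon^2(u^2-1)(1-3\beta^2),\\
&\tfrac\rho8\epsilon^2+O^*(\epsilon^2\eta\log k).
\end{aligned}$$

The last line holds because the relative increment of $\epsilon\phi(v)$ is $\frac{\epsilon^2}2[1-\beta^2+sv(1-\beta)^2]+O^*(\epsilon^3)$.

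The terms of order $\epsilon$ sum to $-\gamma u\epsilon(\beta-1)/6+O^*(\epsilon\eta^2+|\theta|\eta)$. In the terms of order $\epsilon^2$ we may set $\beta=1$, at a cost of $O^*(\epsilon\eta^2)$. By the definitions of $c_1$ and $\rho$, they then sum to $-\gamma^2u^2\epsilon^2/72$. The total is $-\frac12(\beta-1+\gamma u\epsilon/6)^2$ with the stated error. ∎

### A.2 Estimates along the path

Let $\mathcal E_j$ be the event that $|\sum_{i\le j'}(X_i^p-\mathbb EX^p)|\le L\sqrt{j'}$ for all $j'\le j$ and $p=1,2,3$. By Hoeffding's inequality, $\mathcal E_n$ fails with negligible probability.

Put $\nu_t=|\sigma a_t-1|+|\hat\gamma_{t-1}-\gamma|$. We always have $|\hat\gamma_j|\le1/\hat\sigma_j\le2\sqrt{j+1}$. Hence, on $\mathcal E_{t-1}$ and for all $m\in[0,1]$,

$$\nu_t\le C\begin{cases}\sqrt t,&t\le L^3,\\L/\sqrt t,&t>L^3\text{ and step 2 is not applied},\\L^2/\sqrt t,&\text{step 2 is applied}.\end{cases}\tag{6}$$

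If $(1+\nu_t)\epsilon\Omega$ is below a small constant, the caps are inactive and

$$\beta_t=\sigma a_t\Big(1-\hat\gamma_{t-1}u\epsilon/6+O(\hat\gamma_{t-1}^2\epsilon^2\Omega^2)\Big).\tag{7}$$

**Lemma 8 (Learning).** *For each $p$, $\|\nu_t\mathbf 1_{\mathcal E_{t-1}}\|_p\le C_p(1+|h|)/\sqrt t$. Moreover,*

$$\sum_{t\le n/2}\mathbb E[(\sigma a_t-1)^2;\mathcal E_{t-1}]=(D-\rho/4)L+O(\log L+h^2).$$

*Proof.* Let $j=t-1\ge1$. The event $\hat\sigma_j<\sigma/2$ has probability at most $Ce^{-cj}$, and (6) controls its contribution. On its complement we expand in the sample moments. This gives $\hat\gamma_j-\gamma=O(j^{-1/2})$ in every $p$-norm.

Without step 2,

$$\sigma a_t-1=-\frac1{2j}\sum_{i\le j}(\xi_i^2-1)+O(1/j)$$

in every $p$-norm. With step 2, the clip is inactive on $\mathcal E_j$ and the exponent is $\frac\gamma2S_j/j+O(1/j+|\theta|)$. Then

$$\sigma a_t-1=-\frac1{2j}\sum_{i\le j}\zeta_i+O(1/j+|\theta|).$$

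The leading terms have second moments $(\kappa-1)/(4j)$ and $\rho/(4j)$. The remainders and cross terms sum to $O(1+h^2)$. In the refined variant, the rounds without step 2 contribute $O(\log L)$. ∎

Define $R_t=\sqrt{n-t}\,v_t$. Let $\tau$ be the first $t$ with $|u_t|>L^3$ or $n-t\le L^{10}$.

**Lemma 9 (Tracking).** *Except with negligible probability, $|R_t-R_0-S_t|\le L^8$ for all $t\le\tau$.*

*Proof.* On $\{t\le\tau\}\cap\mathcal E_{t-1}$, (6) and (7) give $|\beta_t-1|\le CL^3(t^{-1/2}+\epsilon)$. They also show that $\beta_t$ is bounded for $t>L^3$. With $q=\beta_t\epsilon Y_t$, expanding $\Phi^{-1}$ gives $u_t=u+q+uq^2/2+O(L^6|q|^3)$. Hence

$$R_t-R_{t-1}-\xi_t=(\beta_t-1)Y_t+\frac{u\epsilon}2(\beta_t^2Y_t^2-1)+O\big(L^6(1+\beta_t)^3/k\big).$$

This is at most $CL^3(t^{-1/2}+k^{-1/2})$ in absolute value. Its conditional mean is $O(L^6(1/t+1/k))$. So both the means and the squared bounds sum to $O(L^7)$, and Azuma's inequality applies. ∎

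Put $k_1=\lfloor n/(2+h^2)\rfloor$. For $k\le k_1$ we have $|s|\le1$ and $t>n/2$. On $\mathcal E_n$ and the event of Lemma 9, $|u_t|\le CL^2$ for all $t\le\tau\wedge(n-k_1)$. So, except with negligible probability, $\tau>n-k_1$ and all states with $k\ge k_1$ are central.

**Lemma 10 (Few paths stay undecided).** *For $1\le k\le n$,*

$$\mathbb E\exp(-v_{n-k}^2/3)\le Ce^{-ch^2}\sqrt{k/n}.$$

*Proof.* For $k\ge k_1$, Lemma 9 gives $|v_{n-k}|\ge|h-z+S_{n-k}/\sqrt n|-1$, except with negligible probability. By Hoeffding's inequality,

$$\mathbb E\exp(-v_{n-k}^2/5)\le Ce^{-ch^2}.\tag{8}$$

This suffices, because $n/k\le C(1+h^2)$.

For $k\le k_1$, we work on $\mathcal E_{t-1}$ and follow $\psi_0(w)=\phi(u)$ and $f(w)=\sqrt{w(1-w)}$ together. We have $ce^{-v^2/3}\le f(w)\le Ce^{-v^2/5}$. By the caps, the next wealth $w'$ satisfies $|w'-w|\le Cy$.

At central states, $|\beta_t-1|\le C(\Omega\epsilon+L/\sqrt n)$. Taylor's formula gives

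$$\mathbb E\psi_0(w')\le\Big(1-\frac1{2k}\Big)\psi_0(w)+Ce_kf(w),\qquad e_k=k^{-3/2}+\frac{|\theta|}{\sqrt k}+\frac L{k\sqrt n}.$$

This also holds at the other states, where $\psi_0(w')\le Cy^{0.9}\le Ck^{-2}f(w)$. Note that $\sum_{k\le k_1}e_k\le C$.

Next let $x=\sigma b_t/f(w)^2$. Restricting the integral defining $\psi_g$ to $r\le1/(\epsilon(1+|u|))$ shows that $x\ge c\min\{1,\epsilon(1+|u|)\}$. We have $f''=-1/(4f^3)$, and $f\le Cf(w)$ between $w$ and $w'$. Therefore

$$\mathbb Ef(w')\le f(w)(1+|\theta|x-cx^2)\le f(w)(1+C/k-cx^2/2).$$

For a large constant $C_1$, this is at most $(1-1/k)f(w)$ when $|u|,k\ge C_1$. For $|u|\le C_1$ we have $f\le C\psi_0$. Hence, for $k\ge C_1$,

$$\mathbb Ef(w')\le(1-1/k)f(w)+C\psi_0(w)/k.$$

Take $C_2$ large and put

$$M_k=k^{-1/2}\max\big\{\mathbb E[f(w_{n-k});\mathcal E_{n-k}],\ C_2\,\mathbb E[\psi_0(w_{n-k});\mathcal E_{n-k}]\big\}.$$

The two recursions give $M_{k-1}\le(1+Ce_k)M_k$. By (8), $M_k\le CM_{k_1}\le Ce^{-ch^2}/\sqrt n$. Each of the last $C_1$ rounds multiplies $f$ by at most a constant. ∎

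**Lemma 11 (Monotonicity).** *On $\mathcal E_n$, the map $m\mapsto w_n(m)$ is nonincreasing on all of $[0,1]$.*

*Proof.* Only the refined variant needs an argument. By continuity, it suffices to work near each $m\in(0,1)$, leaving out the finitely many points where a clip is exactly attained. Primes denote derivatives in $m$.

Let $J=\min\{n/L^6,(L^2+L)^2/(\mu-m)^2\}$. Then $a_{j+1}'=0$ unless $L^6\le j\le J$. If $J<L^6$, Lemma 1 applies directly. Otherwise put $N=\lfloor J\rfloor+1$. For $t\le N$,

$$\Big|\sum_{i\le t}(X_i-m)\Big|+\sum_{i\le t}\nu_i\le CL^2\sqrt N=o(N\wedge\sqrt n).\tag{9}$$

The $a_t'$ are bounded, and $a_{j+1}'=-\gamma/(2\sigma^2)+o(1)$ for $L^6\le j<(1-4/L)J$. So

$$\sum_{t\le N}a_t=(1+o(1))N/\sigma,\qquad\sum_{t\le N}a_t'(X_t-m)=o(N).$$

Let $q_t=a_t(X_t-m)/\sqrt k$. By (9) and summation by parts, the partial sums of the $q_t$ up to time $N$ are $o(1)$. By (6), $\sum_{t\le N}(q_t^2+g_t^2)=o(1)$.

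While $|u+z|\le1$, the caps are inactive and $u_t=\Psi(u_{t-1},q_t,g_t)$ for a smooth $\Psi$ with

$$\Psi=u+q+O(q^2+g^2),\qquad\partial_u\Psi=1+O(q^2+g^2),\qquad\partial_q\Psi=1+O(|q|+|g|).$$

By induction, $u_t=-z+o(1)$ for $t\le N$. The chain rule gives

$$u_N'=n^{-1/2}\sum_{t\le N}(1+o(1))\big(-a_t+a_t'(X_t-m)\big)<0.$$

After round $N$, the $a_t$ are locally constant in $m$, so Lemma 1 preserves the order. ∎

### A.3 Proof of the theorem

Let $\Delta_t=V_k(w_{t-1})-\mathbb E[V_{k-1}(w_t)\mid X_{<t}]$. Then

$$\mathbb Ew_n=V_n(\alpha)-\sum_t\mathbb E\Delta_t.$$

**Loss of one round.** We claim that

$$\mathbb E\Delta_t=\frac{\theta\epsilon}2\,\mathbb E[\phi(v)(\sigma a_t-1)^2;\mathcal E_{t-1}]+e^{-ch^2}O\Big(\frac1{\sqrt n\,k^{3/4}t}+\frac1{nk^{5/4}}+\frac1{n\sqrt{kt}}\Big).\tag{10}$$

Since $V_k$ is bounded, the complement of $\mathcal E_{t-1}$ contributes a negligible amount. So do noncentral states with $k>k_1$.

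At noncentral states with $k\le k_1$, (5) and the caps bound both $\Delta_t$ and the main term by $C|\theta|\sqrt k\,y^{0.9}\le C|\theta|k^{-2}e^{-v^2/3}$. Lemma 10 then applies.

At central states, (7) gives $\beta_t-\beta^*=\sigma a_t-1+O^*(\epsilon(\nu_t+\epsilon))$, where $O^*$ now also hides powers of $1+\nu_t$. By Lemma 7, $\Delta_t$ differs from the main term by at most

$$C(1+|h|+\nu_t)^C\,|\theta|\epsilon\,e^{-v^2/3}\Big[\sqrt\epsilon(\nu_t^2+\epsilon^2)+|\theta|(\nu_t+\epsilon)\Big].$$

For the terms containing $\nu_t$ in the bracket, and for all terms when $t\le n/2$, use Cauchy–Schwarz with Lemmas 8 and 10. For the remaining terms $\nu_t$ is bounded, and we use Lemma 10 directly. This proves (10). Its error terms sum to $O(e^{-ch^2}/n)$.

**Second half of the game.** By Cauchy–Schwarz, the main terms with $t>n/2$ sum to at most $Ce^{-ch^2}n^{-3/2}\sum_kk^{-1/2}$ in absolute value. This is $O(e^{-ch^2}/n)$.

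**First half of the game.** For $t\le n/2$, the variable $Z_t=\sqrt{n/k}\,\phi(v)-\phi(h-z)$ is bounded. Lemma 9 gives

$$\mathbb E|Z_t|\le C(1+|h|)\sqrt{(t+L^{16})/n},$$

and Lemma 10 gives $\mathbb E|Z_t|\le Ce^{-ch^2}$. Hence $\|Z_t\|_2\le Ce^{-c'h^2}((t+L^{16})/n)^{1/8}$.

By Cauchy–Schwarz and Lemma 8, replacing $\epsilon\phi(v)$ by $\phi(h-z)/\sqrt n$ in (10) costs $O(e^{-ch^2}/n)$ in total. Lemma 8 and (4) now yield

$$\mathbb Ew_n(m)=\pi_n(h)-\frac{h\phi(h-z)}{2n}DL+O\Big(e^{-ch^2}\frac{\log L}n\Big),\qquad|h|\le L.\tag{11}$$

This proves (c).

**Expected width.** On $\mathcal E_n$, Lemma 11 shows that the endpoint in (3) has conditional mean $\int_0^1w_n(m)\,dm$. By monotonicity and (11) at $h=\pm L$, the difference $\mathbb Ew_n(m)-\mathbf 1\{m<\mu\}$ is negligible for $|h|>L$. Integrating (11), the expected endpoint is

$$\mu+\frac\sigma{\sqrt n}\Big[-z+\frac{\gamma(1+2z^2)}{6\sqrt n}-\frac{zDL}{2n}+O\Big(\frac{\log L}n\Big)\Big].\tag{12}$$

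This is $\mathbb El_n$, and replacing $z$ by $-z$ gives $\mathbb Er_n$. The skewness terms cancel in the difference, which proves (b).

**Location of the endpoints.** Put

$$R^\circ=R_0+S_n=\frac n\sigma\Big(\bar X_n-\frac{z\sigma}{\sqrt n}-m\Big).$$

Except with negligible probability, the conclusion of Lemma 9 holds and $|S_n-S_t|\le L\sqrt{n-t}$ for all $t$. If also $R^\circ\ge L^9$, then

$$u_\tau\ge\frac{L^9-L^8}{\sqrt{n-\tau}}-2L.$$

Whichever condition triggered $\tau$, this forces $u_\tau>L^3$. The wealth is a $Q$-martingale, so Cauchy–Schwarz gives

$$\mathbb P\{u_\tau>L^3,\ w_n\le U\}\le\big(\mathbb E_Q[1-w_\tau;u_\tau>L^3]\ \mathbb E_Q\Lambda^2\big)^{1/2}\le e^{-L^6/4+CL^2}.$$

So $R^\circ\ge L^9$ implies $w_n(m)>U$, except with negligible probability. Symmetrically, $R^\circ\le-L^9$ implies $w_n(m)<U$.

Take a union bound over a grid of candidates with mesh $1/n$ in the window $|h|\le L$. Except with negligible probability, the middle half of this window contains $\bar X_n-z\sigma/\sqrt n$. Lemma 11 then places the endpoint within $(\sigma L^9+1)/n\le L^9/n$ of that point. This proves (a). ∎

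## Appendix B: Proof of Theorem 4

We first compare an arbitrary test with the likelihood-ratio test of $Q$ against $P$. Put $\Sigma=n^{-1/2}\sum_iY_i$ and $\gamma_n=\gamma/\sqrt n$. Expanding the cumulant generating function of $\xi$ gives $\Lambda=Ke^{\lambda(\Sigma-z)}$, where

$$\lambda=h+\tfrac12\gamma_nh^2+O\Big(\frac{h^3}n\Big),\qquad\log K=hz-\frac{h^2}2+\gamma_n\Big(\frac{h^2z}2-\frac{h^3}6\Big)+O\Big(\frac{(1+h)^4}n\Big).\tag{13}$$

**Lemma 12.** *For any real $z$ with $\alpha=\Phi(-z)$, any $0<h\le L$, and any test $T$,*

$$\mathbb ET=\pi_n(h)-K(\alpha-\mathbb E_QT)-\mathbb E_Q\big[|\Lambda-K|\,|T-\mathbf 1\{\Sigma>z\}|\big]+O(e^{-ch^2}/n).$$

*Proof.* Let $F(x)=\min\{1,e^{\lambda(x-z)}\}$. Pointwise,

$$\Lambda(1-T)+KT=KF(\Sigma)+|\Lambda-K|\,|T-\mathbf 1\{\Sigma>z\}|.$$

So we must show that $K(\mathbb E_QF(\Sigma)-\alpha)=1-\pi_n(h)+O(e^{-ch^2}/n)$.

Let $H_j$ be the Hermite polynomials, and put $p=\phi\cdot(1+\frac{\gamma_n}6(H_3-3hH_2))$. Let $\varphi$ be the characteristic function of $Y$ under $Q$. The Fourier transform of $F'$ at $x$ has modulus at most $\lambda/|x|$. By Parseval's identity,

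$$\Big|\mathbb E_QF(\Sigma)-\int Fp\Big|\le\lambda\int x^{-2}\,|\varphi(x/\sqrt n)^n-\hat p(x)|\,dx.$$

Under $Q$, $Y$ has mean $0$, variance $1-\gamma\theta+O(\theta^2)$ and third moment $\gamma+O(\theta)$. So for $|x|\le c\sqrt n$, expanding $\log\varphi$ bounds the integrand by $C(1+h)^2e^{-x^2/8}/n$.

For larger $|x|$, let $W$ be a sum of $\lfloor n/2\rfloor$ independent symmetrized copies of $Y$. For every $x_0$, the Berry–Esseen theorem gives

$$\int e^{-(x-x_0)^2/2}|\varphi(x)|^n\,dx\le\sqrt{2\pi}\,\mathbb Ee^{-W^2/2}\le C/\sqrt n.$$

Hence $n^{-1/2}\int_{|x|>c}x^{-2}|\varphi(x)|^ndx\le C/n$. The tail of $\hat p$ is exponentially small. As $K\le Ce^{-h^2/4}$, we may replace $\mathbb E_QF(\Sigma)$ by $\int Fp$.

Finally, use (13) and $H_3(x-h)=H_3(x)-3hH_2(x)+3h^2x-h^3$. Up to $O(e^{-ch^2}/n)$,

$$K\Big(\int_z^\infty p-\alpha\Big)=\frac{\gamma_n}6\phi(h-z)(z^2-1-3hz),$$

$$K\int_{-\infty}^zFp=\Phi(z-h)-\frac{\gamma_n}6\phi(h-z)\big((z-h)^2-1\big).$$

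These add up to $1-\pi_n(h)$. ∎

Part (a) of the theorem follows at once. From now on $z>0$ and $h$ lies in a compact subset of $(0,\infty)$, on which constants may depend.

**Reduction to bets.** The gains $X_t-m$ admit the equivalent martingale measure $Q^n$. We use the superhedging theorem [20] in the following form. If $T\ge0$ has expectation at most $\alpha$ under every equivalent martingale measure, there are predictable $b_t$ such that $\alpha+\sum_{i\le t}b_i(X_i-m)$ is almost surely nonnegative for all $t$, and at least $T$ for $t=n$.

Stop this process when it reaches $1$, and cap it there. We obtain a $Q$-supermartingale

$$w_t=\min\{1,\ w_{t-1}+b_t(X_t-m)\}$$

with $w_n\ge T$. It suffices to bound $d(w_n,P)$ from below, and we may assume $d(w_n,P)\le CL$.

**Lemma 13.** *Under this assumption, $\mathbb Ey_{n-k}^{3/5}\le C(\sqrt k+L^{3/5})/\sqrt n$ for $1\le k\le n$.*

*Proof.* We may take $t=n-k\ge n/2$. Put $x_t=\sum_{i\le t}Y_i-z\sqrt n$ and $G=|w_n-\mathbf 1\{x_n>0\}|$. Lemma 12 gives

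$$\alpha-\mathbb E_Qw_n\le CL/n,\qquad\mathbb E_Q[(|x_n|\wedge\sqrt n)G]\le CL/\sqrt n.$$

Define

$$A_t=w_t-\mathbb E_Q[w_n\mid X_{\le t}],\qquad G_t=\mathbb E_Q\big[G\,\mathbf 1\{|x_n-x_t|<|x_t|/2\}\mid X_{\le t}\big].$$

By Hoeffding's inequality, $y_t\le A_t+G_t+2e^{-cx_t^2/k}$. We bound the $3/5$-th moment of each term under $P$.

By Berry–Esseen, $x_t$ falls in any unit interval with probability at most $C/\sqrt n$. So the last term contributes $C\sqrt{k/n}$.

The ratio $\Lambda_t=dP^t/dQ^t$ is at most $Ce^{C|x_t|/\sqrt n}$ and has bounded moments. Hölder's inequality gives $\mathbb EA_t^{3/5}\le C(L/n)^{3/5}$. With $o_t=|x_t|\wedge\sqrt n$, it also gives

$$\mathbb E[G_t^{3/5};|x_t|>1]\le\big(\mathbb E_Q[G_to_t]\big)^{3/5}\big(\mathbb E[\Lambda_t^{3/2}o_t^{-3/2};|x_t|>1]\big)^{2/5}\le C\Big(\frac L{\sqrt n}\Big)^{3/5}n^{-1/5}.$$

The event $|x_t|\le1$ adds $C/\sqrt n$. ∎

**Concavity.** Write $V_k=\Phi(v)+\theta\phi(v)p_k(u)$. The function $p_k$ and its first two derivatives are $O(k^{1/10})$, and they vanish for $|u|>3k^{1/10}$. Therefore

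$$V_k^{(1)}=\phi(v)\big(1+O(\theta k^{1/5})\big),\qquad V_k^{(2)}=-\theta\phi(v)\big(\sqrt k+O(k^{1/5})\big).$$

Since $0<\theta\le C\epsilon$, the function $V_k$ is increasing and concave for $k\ge k_0$. So for $k>k_0$, the loss $\Delta_t$ is a convex function of the stake.

**Rounds with $k>k_0$ and $|u|\le\log k$.** Fix $\iota\in(0,0.1]$. Let $x=\beta-\beta^*$ and $F(x)=\Delta_t/(\theta\epsilon\phi(v))$. For $k_0$ large depending on $\iota$, Lemma 7 gives, for $|x|\le\frac12$,

$$|F(x)-x^2/2|\le\iota x^2+e,\qquad e=C_\iota\Omega^C(\epsilon^{5/2}+\theta\epsilon)\le\tfrac1{40}.$$

For $|x|>\frac12$, convexity gives $F(x)\ge2|x|F(\pm\frac12)-(2|x|-1)F(0)\ge|x|/10$. Thus $F\ge\mathcal H-e$, where

$$\mathcal H(x)=\begin{cases}(\frac12-\iota)x^2,&|x|\le\frac12,\\|x|/10,&|x|>\frac12.\end{cases}$$

**The other rounds.** For $j\le k_0$, let $\bar w=\mathbb E[w_{t+j}\mid X_{\le t}]$. The likelihood ratio of $j$ observations is $1+O(\theta)$, and $w$ is a $Q$-supermartingale. So $\bar w\le w_t+C\theta(\bar w\wedge(1-\bar w))$, which implies

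$$\bar w\le w_t+C\theta y_t.\tag{14}$$

If $k>k_0$ and $|u|>\log k$, Jensen's inequality, (14) and (5) give

$$\Delta_t\ge-C\theta\sqrt k\,y^{0.9}\ge-C\theta k^{-2}y^{3/5}.$$

For the last $k_0$ rounds, (14) and (5) give $\mathbb Ew_n\le\mathbb EV_{k_0}(w_{n-k_0})+C\theta\,\mathbb Ey_{n-k_0}^{3/5}$.

**Summing the losses.** By Lemma 13, all the errors together are at most

$$C\theta\sum_k\big(k^{-7/4}+\theta/k\big)\,\mathbb Ey_{n-k}^{3/5}\le CL^{3/5}/n.$$

With (4), we obtain

$$d(w_n,P)\ge\frac\rho4L+2\sum_t\mathbb E\big[\varpi_t\mathcal H(\beta_t-\beta^*)\big]-CL^{3/5},\tag{15}$$

where

$$\varpi_t=\sqrt{\frac nk}\,\frac{\phi(v)}{\phi(h-z)}\,\mathbf 1\{k>k_0,\ |u|\le\log k\}.$$

The sum is nonnegative, which proves (b).

**The cost of learning.** The laws $P_\omega$ are equivalent to $P$, so one wealth process serves all of them. Passing to a subsequence, we may assume $\sup_\omega d(w_n,P_\omega)\le\rho L$. Then (15) holds uniformly in $\omega$, with the parameters of $P_\omega$, and the sum in it is $O(L)$.

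Let $N=\lfloor n/L\rfloor$. We first show that $\max_{t\le N}|w_t-\alpha|\to0$ in probability, uniformly in $\omega$. Up to time $N$, and until the wealth leaves $[\alpha/2,3\alpha/2]$, we have $\varpi_t\ge c$. Over those rounds,

$$\mathbb E\sum_t|\beta_t|\,\mathbf 1\{|\beta_t|>2\}\le CL.$$

So the rounds with $|\beta_t|>2$ move the wealth by $O(L/\sqrt n)$ in expected total variation. The others have increments $O(n^{-1/2})$ and drifts $O(1/n)$. By Doob's inequality they move it by $O(\sqrt{N/n})$. This proves the claim.

Hence $\varpi_t\to1$ and $\sqrt t(\beta^*-1)\to0$ in probability, uniformly for $L\le t\le N$. For each fixed $M$,

$$2t\,\mathbb E_\omega\big[\varpi_t\mathcal H(\beta_t-\beta^*)\big]\ge(1-2\iota)\,\mathbb E_\omega\big[t(\sigma_\omega B_t-1)^2\wedge M\big]-o(1).\tag{16}$$

Here $B_t=b_t\sqrt k/\phi(u)$, set to $0$ if $w_{t-1}\in\{0,1\}$. It is a function of $X_{<t}$ that does not involve $\omega$.

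Give $\omega$ the uniform prior on $[-\omega_0,\omega_0]$. The model is smooth, with Fisher information $I_\omega=\mathbb E[\zeta^2/(1+\omega\zeta)]>0$, and the sample mean of $\zeta$ provides uniformly consistent tests. The Bernstein–von Mises theorem [22, Theorem 10.1] therefore applies. Under an interior $\omega$, the posterior of $x=\sqrt t(\omega'-\omega)$ approaches in total variation a normal law with tight center and variance $1/I_\omega$.

For bounded $x$, and uniformly in $B\in\mathbb R$,

$$t(\sigma_{\omega'}B-1)^2\wedge M=\big(\sqrt t(\sigma_\omega B-1)+x\,\partial_\omega\log\sigma_\omega\big)^2\wedge M+o(1).$$

By Anderson's lemma and dominated convergence, the smallest Bayes risk for this loss converges to the prior average of

$$\mathbb E\big[(\partial_\omega\log\sigma_\omega)^2I_\omega^{-1}Z^2\wedge M\big],\qquad Z\sim\mathcal N(0,1).$$

Average (15) and (16) over the prior, and use $\sum_{L\le t\le N}1/t\sim L$. Let $n\to\infty$, then $M\to\infty$ and $\iota\to0$. The lower limit in (c) is at least the prior average of

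$$\frac{\rho(P_\omega)}4+\frac{(\partial_\omega\log\sigma_\omega)^2}{I_\omega}.$$

As $\omega_0\to0$, this tends to $\rho/4+(\rho/2)^2/\rho=\rho/2$. ∎

## Appendix C: Proofs for Section 6

**Proof of Theorem 5.** We show that

$$\mathbb ET_\alpha(m)=\pi_n(h)+O(e^{-ch^2}/n)$$

for $|h|\le L$ and any real $z$. The width then follows by the integration that gave (12).

Replacing $(X,m,\alpha)$ by $(1-X,1-m,1-\alpha)$ turns $T_\alpha$ into $1-T_\alpha$ and $\pi_n$ into $1-\pi_n$. So we may take $h>0$. By independence, $\mathbb E_QT_\alpha=\alpha$, which also covers $h=0$. It remains to bound the last expectation in Lemma 12.

Let $M=n^{-1/2}\sum_j(Y_j^2-\mathbb E_QY^2)$. Under both $P$ and $Q$, except with negligible probability,

$$|\Sigma|+|M|\le CL,\qquad\prod_j\frac{X_j}m\le e^{-cn},\qquad\prod_j\frac{1-X_j}{1-m}\le e^{-cn}.$$

The last two bounds follow from Markov's inequality applied to the square roots. We may restrict to this event.

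For $|x|\le L^2$ and all $i$,

$$\log\Pi_i\Big(\frac x{\sigma\sqrt n}\Big)=x\Sigma-\frac{x^2}2+O\big((1+|x|)^3r\big),\qquad r=\frac{1+h+|M|}{\sqrt n}.$$

By log-concavity of $\Pi_i$, larger $|x|$ contribute a negligible amount to both integrals. So the logarithm of their ratio is

$$\log\frac{\Phi(\Sigma)}{\Phi(-\Sigma)}+O\big((1+|\Sigma|)^3r\big).$$

The leading function has derivative bounded below by a positive constant, and it equals $\log\frac{1-\alpha}\alpha$ at $z$.

Hence, if $\Sigma<z-Cr$, every minimum in $T_\alpha$ is attained by its first entry. The product rule then gives $T_\alpha=\alpha\prod_j(X_j/m)$. Likewise, if $\Sigma>z+Cr$, then $1-T_\alpha=(1-\alpha)\prod_j\frac{1-X_j}{1-m}$. In both cases $|T_\alpha-\mathbf 1\{\Sigma>z\}|\le e^{-cn}$.

The remaining contribution is at most $CKh\,\mathbb E_Q[r;|\Sigma-z|\le Cr]$. Split $M=M_1+M_2$ over the two halves of the sample. Then $r\le\max_ir_i$, where $r_i=(1+h+2|M_i|)/\sqrt n$. Given half $i$, Berry–Esseen applied to the other half bounds the probability of $|\Sigma-z|\le Cr_i$ by $C'r_i$. So the contribution is at most

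$$CKh\sum_i\mathbb E_Qr_i^2=O(e^{-ch^2}/n).\qquad∎$$

**Proof of Proposition 6.** Let $N=n+1$. Let $\bar x$, $\hat s^2$ and $\hat m_3$ be the mean, variance and third central moment of $X_0,\dots,X_n$. We may assume $\hat s\ge\sigma/2$, which fails with exponentially small probability.

Put $c_i=X_i-\bar x-x\hat s/\sqrt N$, and let $E_i$ be independent standard exponentials. Given the data,

$$\mathbb P\Big\{\sum_iD_iX_i\le\bar x+\frac{x\hat s}{\sqrt N}\Big\}=\mathbb P\Big\{\sum_ic_iE_i\le0\Big\}.$$

For bounded $x$, the $c_i$ are bounded, and a fixed fraction of them are bounded away from zero. So the characteristic function of the sum at $t$ has modulus at most $(1+ct^2)^{-cN}$. Fourier inversion then gives the one-term Edgeworth expansion with uniform error $O(1/N)$.

The first three cumulants of the sum are $-x\hat s\sqrt N$, $(N+x^2)\hat s^2$ and $2N\hat m_3+O(\sqrt N)$. So the probability above equals

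$$\Phi(x)-\frac{\hat m_3}{3\hat s^3\sqrt N}(x^2-1)\phi(x)+O(1/N).$$

The quantiles at levels $\Phi(\pm z)$ are therefore

$$\bar x\pm\frac{z\hat s}{\sqrt N}+\frac{\hat m_3(z^2-1)}{3\hat s^2N}+O(N^{-3/2}).$$

Changing $X_0$ from $0$ to $1$ raises $\bar x$ by $1/N$, and changes $\hat s$ and $\hat m_3$ by $O(1/N)$. So the width is $2z\hat s/\sqrt n+1/n+O(n^{-3/2})$. Finally, $\mathbb E\hat s=\sigma+O(1/n)$. ∎
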